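\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{\mathbf{e}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Single-Exit Recursive Energy Parity Games\\ Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an energy parity game, player~1 has to satisfy a parity condition
without ever running out of a resource. On finite graphs the winner can be
decided in NP~$\cap$~coNP. We consider these games on single-exit recursive
graphs, that is, on pushdown graphs with one control state. For two players,
one resource, and weights in $\{-1,0,1\}$, we prove that:
(a)~deciding the winner is many-one equivalent to deciding the winner of
parity games on two-counter machines, and is therefore $\Sigma^1_1$-hard and
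$\Pi^1_1$-hard;
(b)~with only the priorities $0,1,2$ the problem is $\Sigma^0_2$-hard; and
(c)~with these three priorities, mean-payoff parity games (for the
$\liminf$ average) on the same graphs are undecidable.
Results (a) and (b) hold both for a given and for an unspecified initial
credit. The proofs use priorities in place of the missing control states.
Games with fewer than three priorities are not settled here.
\end{abstract}

\section{Introduction}

A controller for a system with a limited resource has two obligations. Its
behaviour must meet a functional specification, and the resource must never be
exhausted. Chatterjee and Doyen~\cite{CD12} introduced energy parity games to
model this situation. They proved that on finite graphs the combined problem
is in NP~$\cap$~coNP, like each of its two parts, and they obtained the same
bound for mean-payoff parity games. The finite case is now well understood:
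mean-payoff games and parity games can be solved in polynomial time
(see~\cite{Com26}), and there is a quasipolynomial algorithm for mean-payoff
parity games~\cite{OAI26}.

Finite graphs cannot model recursive programs. Parity games remain decidable
on pushdown graphs~\cite{Wal01}. One energy constraint can be handled in
two-player games on one-counter graphs~\cite{AAH14}, and in one-player
reachability problems on pushdown graphs~\cite{LST15}. On the other hand,
two-player energy games and mean-payoff games on pushdown graphs are
undecidable~\cite{AAH14,CV12} (see~\cite{SZ26} for other kinds of storage).
These negative results concern systems with control states, which let a
procedure return a value to its caller. The usual way to recover decidability
is to forbid return values, so that every procedure has a \emph{single exit}.
For example, this restriction makes termination problems for recursive
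stochastic games decidable~\cite{EY15}. To our knowledge it has been open
whether energy parity games can be solved under the same restriction.

We show that they cannot. All our games have two players, one resource, and
weights in $\{-1,0,1\}$, and strategies may depend on the whole history.

\begin{enumerate}
\item \emph{Computational complexity.}
Every parity game on a two-counter machine can be turned into a single-exit
recursive energy parity game with the same winner, at the price of six more
priorities. The converse reduction is easy, so this determines the many-one
degree of the problem (Theorem~\ref{thm:universal}). In particular the problem
is not hyperarithmetical.

\item \emph{Three priorities.}
The priorities $0,1,2$ express a single strong fairness condition: if there
are infinitely many requests, then there are infinitely many grants. With these
priorities the problem is already $\Sigma^0_2$-hard
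(Theorem~\ref{thm:three}). Hence neither player has finite certificates of
victory that an algorithm can check, whereas on finite graphs both have
certificates of polynomial size.

\item \emph{Mean-payoff parity games.}
With the priorities $0,1,2$, single-exit recursive mean-payoff parity games
are undecidable (Theorem~\ref{thm:mp}). As in~\cite{CD12}, the mean payoff is
a limit inferior.
\end{enumerate}

The first two results hold whether the initial credit is given or
existentially quantified. Our constructions do not cover games with at most two
priorities, or with the priorities $1,2,3$, and we prove no matching upper
bounds for the last two results.

With one control state, it seems that a procedure can pass nothing to its
caller except the energy level. However, the least priority seen during the
call matters as well. A stack content therefore has several \emph{demands}: for
each value of the least priority seen so far, the energy needed to empty the
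stack in a way that is good for player~1. We construct stack symbols that add a
prescribed vector to the demands, so that the demands behave as counters. We
also construct procedures that compare the energy level with weighted averages
of the demands. If the energy is kept at one fixed weighted average, then
comparing it with nearby averages tests arbitrary linear inequalities between
the counters.

The main obstacle is that a parity condition ignores finite prefixes. Player~1
can misbehave finitely often and collect as much energy as he likes, so every
test holds only up to an additive error of his choice. Our simulations are
designed to withstand such errors.

\smallskip\noindent\emph{Relation to earlier techniques.}
Demands are a numerical form of the claims, indexed by least priorities, in
Walukiewicz's solution of pushdown games~\cite{Wal01}. The multiplier $M_m$
below is a standard grammar (see~\cite{LST15}). The encoding of two counters as
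$2^{c_1}3^{c_2}$ goes back to Minsky~\cite{Min67}, and letting the opponent
audit such an encoding is familiar from weighted timed games~\cite{BBM06}.
Restarting a simulation at ever larger scales is in the spirit
of~\cite{Vel15}. The new ingredient is the use of demands as testable counters.

\section{Definitions}

\noindent{\bf Recursive game graphs.}
A \emph{single-exit recursive game graph} (also called a BPA game graph)
consists of a finite set $V$ of \emph{symbols}, each owned by player~1 (he) or
player~2 (she), and a finite set of \emph{rules} $X\to\alpha$ with $X\in V$ and
$\alpha\in V^*$. Every symbol has at least one rule. Each rule has an integer
\emph{weight}, and each symbol has a \emph{priority} in~$\nat$. We write
$X\to_i\alpha\mid\beta$ to say that $X$ is owned by player~$i$ and has exactly
the listed rules. The owner of a symbol with one rule is irrelevant.

\smallskip\noindent{\bf Plays and strategies.}
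A \emph{configuration} is a word over $V$. In configuration $X\gamma$, the
priority of $X$ is seen, the owner of $X$ picks a rule $X\to\alpha$, and the
play moves to $\alpha\gamma$. The empty word $\eps$ has a self-loop with weight
and priority~$0$. A \emph{strategy} picks the next rule as a function of the
history.

\smallskip\noindent{\bf Objectives.}
A play satisfies the \emph{parity} objective if the least priority seen
infinitely often is even. For an initial credit $e\in\nat$, the \emph{energy}
after a prefix is $e$ plus the sum of the weights in the prefix. The
\emph{energy parity} objective asks for parity and for the energy to be
nonnegative at all times. The \emph{mean payoff} of a play is the limit
inferior of the average weights of its prefixes. The \emph{mean-payoff parity}
objective asks for parity and a nonnegative mean payoff.

\smallskip\noindent{\bf Decision problems.}
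The \emph{given credit problem} asks whether player~1 can enforce the energy
parity objective from a given symbol with a given credit. The \emph{finite
credit problem} asks whether he can do so with some credit.

\smallskip\noindent{\bf Counter games.}
A \emph{counter game} is a finite list of instructions acting on two counters
$c_1,c_2\in\nat$, which are initially~$0$. An instruction is an
\emph{increment} (add $1$ to $c_i$ and jump), a \emph{conditional} (jump to one
place if $c_i=0$, and otherwise subtract $1$ and jump to another), or a
\emph{choice} between two jumps by one of the players. Each instruction has a
priority, and player~1 has the parity objective. A \emph{machine} has no choices
and no priorities. It may have a \emph{halt} instruction, and some of its other
instructions may be \emph{marked}.

We use the following classical facts.
\begin{itemize}
\item Parity games on countable graphs are determined~\cite{Zie98}.
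\item Machines effectively simulate Turing machines~\cite{Min67}, so
non-halting is $\Pi^0_1$-hard. For machines that never halt, it is
$\Sigma^0_2$-hard to decide whether marked instructions are executed only
finitely often. Indeed, finiteness of a recursively enumerable set is
$\Sigma^0_2$-complete~\cite{Rog67}, and a machine can enumerate the set and
execute a marked instruction for each new element.
\item It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter
machine has a run that visits a given instruction infinitely
often~\cite{AH94}.
\end{itemize}

\section{Priorities as Counters}\label{sec:gadgets}

In this section we define demands, and we show how to update them and how to
compare them with the energy. Fix an even number $D\ge2$ and a largest priority
$\nu\ge D$.

Our game graphs contain symbols $+$, $-$, and $\pr{p}$ for $0\le p\le\nu$, each
with a single rule that rewrites it to $\eps$. The rules for $+$ and $-$ have
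weights $1$ and $-1$, and all other rules have weight~$0$. The symbol $\pr{p}$
has priority $p$, and all other symbols have priority~$\nu$. For $w\in\zed$,
the word $[w]$ consists of $|w|$ copies of $+$ if $w\ge0$, and of $-$
otherwise.

\smallskip\noindent{\bf Erasing games and demands.}
Let $\gamma$ be a word, $r\in\{0,\dots,D\}$, and $e\in\nat$. The \emph{erasing
game} $(\gamma,r,e)$ starts in $\gamma$ with energy $e$, and ends when the
configuration is empty. Its \emph{record} is the minimum of $r$ and the
priorities of the symbols rewritten so far. Player~1 \emph{succeeds} if the
energy stays nonnegative and either the play ends with an even record, or it is
infinite and satisfies the parity objective. This is a parity game on a
countable graph. So if player~1 cannot force success, then player~2 has a
\emph{spoiling} strategy, which prevents it.

The \emph{demand} $t_r(\gamma)\in\nat\cup\{\infty\}$ is the least $e$ for which
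player~1 can force success. He can then do so with any larger $e$. We write
$t(\gamma)=(t_0(\gamma),\dots,t_D(\gamma))$, and we speak of even and odd
demands according to the index. Let $\vee$ and $\wedge$ denote maximum and
minimum. By definition, $t_r(\eps)$ is $0$ for even $r$ and $\infty$ for odd
$r$, and
\[
t_r([w]\gamma)=0\vee(t_r(\gamma)-w),\qquad
t_r(\pr{p}\gamma)=t_{r\wedge p}(\gamma).
\]
For any other symbol $X$, the demand $t_r(X\gamma)$ is the minimum (if player~1
owns $X$) or the maximum (if player~2 does) of $t_r(\alpha\gamma)$ over the
rules $X\to\alpha$. The demands of every word satisfy
\begin{equation}\label{eq:order}
0\le t_0\le t_2\le\dots\le t_D\le t_{D-1}\le\dots\le t_3\le t_1 .
\end{equation}
Indeed, if the index $r$ comes before $r'$ in this chain and $r'\wedge p$ is
even, then $r\wedge p$ is even. We call a vector \emph{ordered} if it
satisfies~\eqref{eq:order}.

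\smallskip\noindent{\bf Multipliers.}
For $m\ge2$, let $M_m\to_1\eps\mid[-1]\,M_m\,[m]$. With energy $e$, player~1
can use the second rule at most $e$ times, and doing so leaves him with energy
$me$. Hence $t_r(M_m\gamma)=\lceil t_r(\gamma)/m\rceil$.

\smallskip
The first lemma reduces our task to controlling whether one demand is finite.

\begin{lemma}\label{lem:rounds}
Given a symbol $U$, add fresh symbols $I$ and $S$ with the rules
\[
I\to_1\pr{1}\,[1]\,I\mid S,\qquad S\to\pr{D}\,U\,M_2\,S .
\]
If $t_D(U)<\infty$, then player~1 wins the energy parity game from $I$ with
credit~$0$. If $t_D(U)=\infty$, then he loses it with every credit.
\end{lemma}

\begin{proof}
A \emph{round} is the part of a play from one occurrence of the configuration
$S$ to the next. The least priority in a completed round is the final record of
the erasing game that is played on $U$ with initial record $D$. If there are
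infinitely many rounds, then the least priority seen infinitely often is the
least priority of infinitely many of them.

Let $C=t_D(U)<\infty$. Player~1 first raises the energy to $2C$ at $I$. In each
round he erases $U$ with a strategy that succeeds with credit $C$, which keeps
the energy at least $C$. If $U$ is never erased, then the play satisfies the
parity objective. Otherwise the record is even, and he uses $M_2$ to return to
energy at least $2C$. Thus he wins.

Let $t_D(U)=\infty$. In each round, player~2 uses a spoiling strategy for the
current energy. Staying forever at $I$ violates parity, and staying forever at
$M_2$ exhausts the energy. If $U$ is never erased in some round, then player~1
loses by the choice of her strategy. In the remaining case,either the energy becomes negative or all rounds have an odd least priority.
\qed
\end{proof}

\noindent{\bf Letters.}
A vector $c=(c_0,\dots,c_D)\in\zed^{D+1}$ is \emph{admissible} if
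$c_p\le c_{p-1}\wedge c_{p+1}$ for every odd $p$. For such a vector we define
the \emph{letter} $L_c=L_c^0$ by
\[
L_c^p\to\pr{p}\,[-c_p]\mid L_c^{p+1}\quad(0\le p<D),\qquad L_c^D\to[-c_D],
\]
where $L_c^p$ is owned by player~2 if $p$ is even and by player~1 if $p$ is odd.

\begin{lemma}\label{lem:letter}
Let $c$ be admissible, and let $u=t(\gamma)+c$.
\begin{enumerate}
\item If $u$ is ordered, then $t(L_c\gamma)=u$.
\item If all odd demands of $\gamma$ are infinite, then so are those of
$L_c\gamma$, and $t_r(L_c\gamma)=0\vee u_0\vee u_2\vee\dots\vee u_r$ for even
$r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the record be $r$. For $p\le r$, the first rule of $L_c^p$ leads to the
demand $0\vee u_p$. At $p=r$ this rule is optimal for the owner. This is trivial
if $r=D$. Otherwise, the second rule lets the opponent obtain the demand
$0\vee(t_r(\gamma)+c_{r+1})$, which by admissibility is no better for the owner.
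Therefore
\begin{equation}\label{eq:letter}
t_r(L_c\gamma)=0\vee u_0\vee\bigl(u_1\wedge(u_2\vee(\cdots u_r))\bigr),
\end{equation}
where $u_p$ is followed by $\vee$ for even $p$ and by $\wedge$ for odd $p$.
Both claims follow.
\qed
\end{proof}

\begin{example}
Let $D=2$ and $c=(1,0,2)$. Then $t(L_c^n)=(n,\infty,2n)$, where $L_c^n$ stands
here for $n$ copies of the letter. If priority $0$ has been seen, then player~2
makes each letter cost one unit. If it has not, then she does better by leaving
the decision to player~1. He pays two units, because his cheaper option would
make the record odd.
\qed
\end{example}

\noindent{\bf Prices.}
Let $k=D/2+1$. For a word with finite even demands, put $s_0=0$ and
$s_i=t_{2i-2}$ for $1\le i\le k$. Its \emph{gaps} are the numbers
$z_i=s_i-s_{i-1}\ge0$. In the next gadget, player~1 pays for closing the gaps.

\begin{lemma}\label{lem:price}
Let $1>\pi_1>\dots>\pi_k>0$ be rationals with common denominator $m$. There is a
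symbol $P_\pi$ such that for every word $\gamma$ with finite even demands and
gaps $z$,
\[
\pi\cdot z\ \le\ t_D(P_\pi\gamma)\ \le\ \pi\cdot z+km .
\]
Moreover, $\pi\cdot z$ is a nondecreasing linear function of $(s_1,\dots,s_k)$.
\end{lemma}

\begin{proof}
With $\pi_{k+1}=0$ we have $\pi\cdot z=\sum_i(\pi_i-\pi_{i+1})s_i$. This proves
the last claim, and shows that $\pi\cdot z\le s_k$. Use the rules
\begin{gather*}
A_1\to[m],\qquad A_i\to_2\pr{2i-4}\mid[m]\quad(2\le i\le k),\\
P_\pi\to_1\eps\mid[-m\pi_1]\,P_\pi\,A_1\mid\dots\mid[-m\pi_k]\,P_\pi\,A_k .
\end{gather*}
Putting $A_i$ in front of a word leaves $s_j$ unchanged for $j<i$, and replaces
it by $s_{i-1}\vee(s_j-m)$ for $j\ge i$. Player~1 cannot stay at $P_\pi$ forever
without exhausting the energy. So $t_D(P_\pi\gamma)$ is the minimum, over finite
sequences of pushed symbols $A_i$, of the total payment plus the final value of
$s_k$.

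Pushing $A_i$ costs $m\pi_i$, and it decreases $\pi\cdot z$ by at most $m\pi_i$.
At the end $s_k\ge\pi\cdot z$. This gives the lower bound. For the upper bound,
push each $A_i$ exactly $\lfloor z_i/m\rfloor$ times. Each push decreases $z_i$
by $m$ and preserves the other gaps. The payment is at most the initial value of
$\pi\cdot z$, and at the end $s_k<km$.
\qed
\end{proof}

\noindent{\bf Programs.}
We describe our games by \emph{programs}. A program is a finite control graph
acting on a vector $x$ of integer variables. To translate it into rules, we need
a linear form $E$ with integer coefficients, an admissible vector $T(\delta)$
for each update $\delta$, and a symbol $C_\varphi$ for each linear form
$\varphi$ that is checked. A node $X$ with successors $X',X''$ is translated as
follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
choice by player~$i$ & $X\to_i X'\mid X''$\\
update $x:=x+\delta$ & $X\to[E(\delta)]\,X'\,L_{T(\delta)}$\\
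$\op{check}(\varphi)$ & $X\to_2 X'\mid C_\varphi$\\
$\op{emit}(p)$, where $p\ge D$ & $X\to\pr{p}\,X'$\\
$\op{charge}$ & $X\to[-1]\,X'$
\end{tabular}
\end{center}
The value of $x$ is determined by its initial value and the updates performed.
The intended meaning of $\op{check}(\varphi)$ is that $\varphi(x)\le0$. If
player~2 chooses $C_\varphi$, then we say that she \emph{stops}. Until she stops,
no priority below $D$ is seen. She plays with \emph{tolerance} $\Lambda$ if she
stops at every check where $\varphi(x)>\Lambda$.

We write $\un_i$ for the $i$th unit vector. For a vector $\delta$ with
$\delta_i<0$, the loop $\op{drain}(i,\delta)$ starts with $\op{check}(-x_i)$.
Player~1 then either applies the update $\delta$ and returns to this check, or
performs $\op{check}(x_i)$ and leaves. If player~2 has tolerance $\Lambda$, then
the play cannot stay in the loop forever, and $|x_i|\le\Lambda$ when it leaves.

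\section{Computational Complexity of Recursive Energy Parity Games}
\label{sec:universal}

We show how to simulate a counter game $\mathcal{C}$ with priorities in
$\{0,\dots,d\}$. The counters are stored as multiples of a unit, whose initial
size is chosen by player~2. The unit doubles whenever a counter changes, so that
the errors of an infinite simulation add up to less than one unit.

Let $D=6$ and $\nu=d+6$. The program has four variables: $x_1$ and $x_2$ for the
counters, $x_3$ for the unit, and $x_4$ as a buffer. For
$\eta_1,\eta_2\in\{-1,0,1\}$, the block $\op{step}(\eta_1,\eta_2)$ performs
\[
\op{drain}(i,\ \un_4-\un_i);\quad\op{drain}(4,\ 2v_i-\un_4)
\]
for $i=1,2,3$ in this order, where $v_1=\un_1$, $v_2=\un_2$, and
$v_3=\un_3+\eta_1\un_1+\eta_2\un_2$. If $x_4=0$ and every loop ends with its
variable equal to~$0$, then the block doubles $x_3$ and replaces $x_i$ by
$2(x_i+\eta_ix_3)$ for $i=1,2$.

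An instruction of priority $p$ is translated into $\op{emit}(p+6)$, followed by
one of the following.
\begin{itemize}
\item A choice becomes a choice by the same player.
\item An increment of $c_i$ becomes a step with $\eta_i=1$ and $\eta_{3-i}=0$.
\item In a conditional on $c_i$, player~1 claims that $c_i=0$ or that $c_i>0$.
The first claim is followed by $\op{check}(x_i)$. The second is followed by
$\op{check}(x_3-x_i)$ and a step with $\eta_i=-1$ and $\eta_{3-i}=0$. The program
then jumps according to the claim.
\end{itemize}

Let $E(x)=4x_1+3x_2+2x_3+x_4$. The even entries of $T(\delta)$ are
$T_{2i-2}(\delta)=5(\delta_1+\dots+\delta_i)$, and each odd entry is the minimum
of the even entries. A checked form $\varphi(x)=\sum_i\varphi_ix_i$ has
coefficients in $\{-1,0,1\}$. We let $C_\varphi=P_\pi$ with
$\pi_i=(15-3i+\varphi_i)/15$. These prices decrease strictly within $(0,1)$, and
\begin{equation}\label{eq:test}
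\pi\cdot 5x=E(x)+\varphi(x)/3 .
\end{equation}
Finally, let $X_0$ be the first node of the program, and let
\[
U\to_2\pr{6}\,[2]\,U\,L_{T(\un_3)}\mid X_0 .
\]
If player~2 uses the first rule $n$ times, then the program starts with
$x=(0,0,n,0)$. If she uses it forever, then player~1 succeeds.

\begin{lemma}\label{lem:stop}
In the erasing game $(U,6,e)$, the energy at each program node is $e+E(x)$.
Suppose that player~2 stops at $\op{check}(\varphi)$.
\begin{enumerate}
\item If $\varphi(x)>3e$, then player~1 cannot force success.
\item If $x$ has been nonnegative throughout, $\varphi(x)\le0$, and $e\ge60$,
then he can.
\end{enumerate}
\end{lemma}

\begin{proof}
The value of the energy is immediate from the rules. Let $\gamma$ be the word
that follows the current node. By induction using Lemma~\ref{lem:letter}(2), the
odd demands of $\gamma$ are infinite, and its even demands are finite and
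satisfy $s_i\ge5(x_1+\dots+x_i)$. Equality holds if $x$ has been nonnegative
throughout. By Lemma~\ref{lem:price} and~\eqref{eq:test}, we always have
$t_6(C_\varphi\gamma)\ge E(x)+\varphi(x)/3$. In the case of equality we also
have $t_6(C_\varphi\gamma)\le E(x)+\varphi(x)/3+60$.
\qed
\end{proof}

\begin{lemma}\label{lem:simulate}
If player~1 wins $\mathcal{C}$, then $t_6(U)\le60$. Otherwise $t_6(U)=\infty$.
\end{lemma}

\begin{proof}
Note first that if infinitely many instructions are simulated, then the play
satisfies the parity objective exactly when the simulated sequence of
instructions does. This is because all symbols other than the emitted ones have
the largest priority~$\nu$.

Assume that player~1 wins $\mathcal{C}$. He follows a winning strategy, makes
correct claims, and drains each variable to exactly~$0$. Then $x$ is always
nonnegative, and after $j$ steps it equals $2^jn\cdot(c_1,c_2,1,0)$. Every check
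has $\varphi(x)\le0$, and the energy stays nonnegative because $E(x)\ge0$. With
credit $60$, he succeeds by Lemma~\ref{lem:stop}(2) if player~2 stops, and by
the above remark if she does not.

Now assume that player~2 wins $\mathcal{C}$, and fix a credit $e$. She plays
with tolerance $\Lambda=3e+1$, chooses $n=28\Lambda$, follows a winning strategy
of $\mathcal{C}$, and stops only when the tolerance is exceeded. If she stops,
then Lemma~\ref{lem:stop}(1) applies. Otherwise infinitely many instructions are
simulated. So it suffices to show that she stops at the first incorrect claim.

Consider the two loops for index $i$ in a step. Let $x$ be the value before
them, so that $|x_4|\le\Lambda$. Let $a$ be the value of the $i$th variable after
the first loop, and $b$ the value of the buffer after the second, so that
$|a|,|b|\le\Lambda$. The second loop performs $x_i+x_4-a-b$ updates, which is
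within $3\Lambda$ of $x_i$. The $i$th variable becomes $2x_i+2x_4-a-2b$, which is
within $5\Lambda$ of $2x_i$. Hence a whole step changes $x$ into a vector $x'$
with
\[
|x_3'-2x_3|\le5\Lambda,\qquad
|x_i'-2(x_i+\eta_ix_3)|\le11\Lambda\quad(i=1,2).
\]
Suppose that all claims so far were correct. After $j$ steps we have $c_i\le j$.
So the $j$th step doubles $x_i-c_ix_3$, up to an error of at most
$(11+5j)\Lambda$. Since $\sum_{j\ge1}(11+5j)2^{-j}=21$, after $j$ steps we have
\[
|x_i-c_ix_3|\le21\cdot2^j\Lambda,\qquad
x_3\ge2^j(n-5\Lambda)=23\cdot2^j\Lambda .
\]
If $c_i>0$, then $x_i\ge2\Lambda$. If $c_i=0$, then $x_3-x_i\ge2\Lambda$. In both
cases she stops at the check that follows an incorrect claim.
\qed
\end{proof}

\begin{theorem}[Computational Complexity]\label{thm:universal}
From a counter game with priorities in $\{0,\dots,d\}$, one can compute a
single-exit recursive energy parity game with weights in $\{-1,0,1\}$ and
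priorities in $\{0,\dots,d+6\}$ that has the same winner for every initial
credit. The given credit problem and the finite credit problem are both
many-one equivalent to deciding the winner of counter games. They are
$\Sigma^1_1$-hard with eight priorities and $\Pi^1_1$-hard with nine.
\end{theorem}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:rounds}
and~\ref{lem:simulate}. Conversely, a game with given credit is a parity game on
a computable, finitely branching graph. Its vertices are pairs of a
configuration and an energy level, together with a losing sink for negative
energy. A counter game can simulate it, with the largest priority on all
auxiliary instructions. The finite credit problem reduces to the given credit
problem by an initial symbol like $I$.

The recurrence problem for nondeterministic machines is a counter game with
priorities $0,1$ in which all choices belong to player~1. Its complement is a
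counter game with priorities $1,2$ in which all choices belong to player~2.
\qed
\end{proof}

\section{Games with Three Priorities}\label{sec:three}

From now on $D=\nu=2$. There are only two even demands, and we need three
variables. We therefore make the odd demand finite and use it as well. This
has a cost: admissible vectors cannot increase $t_1-t_0$, so the scale of the
simulation has to shrink. We store both counters of a machine in one ratio, and
each round simulates a prefix of the run whose length depends on the initial
scale.

For a word with finite demands, we extend the gaps to
$z=(t_0,\ t_2-t_0,\ t_1-t_2)$. The third gap is closed by player~2.

\begin{lemma}\label{lem:price3}
Let $1>\pi_1>\pi_2>\pi_3>0$ be rationals. There are a symbol $Q_\pi$ and a
constant $B_\pi$ such that $|t_2(Q_\pi\gamma)-\pi\cdot z|\le B_\pi$ for every word
$\gamma$ with finite demands and gaps $z$.
\end{lemma}

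\begin{proof}
Write $\pi_3/\pi_2=a/b$ with integers $0<a<b$. Let $c=(0,a-b,a)$ and
$P=P_{(\pi_1,\pi_2)}$, and let $Q_\pi\to_2Q_\pi\,L_c\mid P$. Let $\gamma_j$ be
$\gamma$ preceded by $j$ copies of $L_c$. Player~1 succeeds if the play stays at
$Q_\pi$ forever, so $t_2(Q_\pi\gamma)=\sup_jt_2(P\gamma_j)$.

Write $t=t(\gamma)$. By~\eqref{eq:letter} and induction,
\[
t_0(\gamma_j)=t_0,\qquad t_1(\gamma_j)=t_0\vee(t_1-j(b-a)),\qquad
t_2(\gamma_j)\le t_2+ja .
\]
Let $\mu=t_2+(a/b)z_3$. Then $\mu\ge t_0$, and $\mu$ is a convex combination of
$t_1-j(b-a)$ and $t_2+ja$. Since $t_2(\gamma_j)\le t_1(\gamma_j)$, we get
$t_2(\gamma_j)\le\mu$ for all $j$. For $j\le z_3/b$ the vector $t+jc$ is ordered.
So for $j=\lfloor z_3/b\rfloor$, Lemma~\ref{lem:letter}(1) gives
$t_2(\gamma_j)=t_2+ja\ge\mu-a$. Finally,
$\pi_1t_0+\pi_2(\mu-t_0)=\pi\cdot z$. By Lemma~\ref{lem:price} we can take
$B_\pi=a+2m$, where $m$ is the denominator used in $P$.
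\qed
\end{proof}

\noindent{\bf The program.}
Fix a machine $\mathcal{M}$. The program has variables $x_1,x_2$ and a buffer
$x_3$, and it starts with $x=(n,n,0)$. For $q_1,q_2\in\{2,4,6\}$, the block
$\op{scale}(q_1,q_2)$ performs
\[
\op{drain}(i,\ \un_3-q_i\un_i);\quad\op{drain}(3,\ \un_i-2\un_3)
\]
for $i=1$ and then for $i=2$. Along a play we define the \emph{ideal vector}
$y=(y_1,y_2)$. It is initially $(1,1)$, and each such block divides $y_i$ by
$2q_i$. We write $\op{mul}(2)$, $\op{mul}(3)$, $\op{mul}(1/2)$, $\op{mul}(1/3)$
for $\op{scale}(2,4)$, $\op{scale}(2,6)$, $\op{scale}(4,2)$, $\op{scale}(6,2)$.
Thus $\op{mul}(g)$ multiplies $y_1/y_2$ by $g$.

For $F\subseteq\{2,3\}$, the block $\op{audit}(F)$ starts with
$\op{check}(x_2-x_1)$. Player~1 then either performs $\op{mul}(1/g)$ for some
$g\in F$ and returns to this check, or performs $\op{check}(x_1-x_2)$ and
\emph{idles}, that is, repeats $\op{emit}(2)$ forever.

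Let $g_1=2$ and $g_2=3$. The instructions of $\mathcal{M}$ are translated as
follows.
\begin{itemize}
\item An increment of $c_i$ becomes $\op{mul}(g_i)$.
\item In a conditional on $c_i$, player~1 makes a claim. If he claims $c_i=0$,
then player~2 chooses between the corresponding jump and
$\op{audit}(\{g_{3-i}\})$. If he claims $c_i>0$, then $\op{mul}(1/g_i)$ is
performed, and she chooses between the corresponding jump and
$\op{audit}(\{2,3\})$.
\item The halt instruction performs $\op{check}(x_1)$ and idles.
\item A marked instruction is preceded by $\op{charge}$ and $\op{check}(0)$.
\end{itemize}
As long as all claims are correct, $y_1/y_2=2^{c_1}3^{c_2}$ between
instructions. In an audit, the ratio $y_1/y_2$ can be brought to $1$ if and only
if the audited claim is correct. We call a check \emph{outer} if it is not part
of a drain. Outer checks do not involve $x_3$, so $\varphi(y)$ is defined for
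them.

\smallskip\noindent{\bf The translation.}
Define the linear map
\[
Z(x)=4\cdot(3x_1+x_2+2x_3,\ \ x_1+3x_2+3x_3,\ \ 2x_1+2x_2+x_3).
\]
Let $T=(Z_1,\ Z_1+Z_2+Z_3,\ Z_1+Z_2)$, so that $T(x)$ is the demand vector with
gaps $Z(x)$. Every update has the form $\delta=\un_j-q\un_i$ with $q\ge2$. The
forms $(Z_2+Z_3)/4$ and $Z_3/4$ have coefficients $(3,5,4)$ and $(2,2,1)$, so
both are nonpositive on $\delta$. Hence $T(\delta)$ is admissible.

Let $\beta=(3/4,1/2,1/4)$ and $E(x)=\beta\cdot Z(x)=13x_1+11x_2+13x_3$. The
matrix of $Z/4$ has determinant $-12$. So for each checked form $\varphi$ and
each integer $N\ge1$, there is a rational vector $\pi$ with
\[
\pi\cdot Z(x)=E(x)+\varphi(x)/N\quad\text{for all }x,
\]
and $\pi$ tends to $\beta$ as $N$ grows. Fix $N$ such that
$1>\pi_1>\pi_2>\pi_3>0$ for each of the finitely many forms. Let
$C_\varphi=Q_\pi$, and let $B$ be the largest of the constants $B_\pi$. Finally,
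let $X_0$ be the first node of the program, and let
\[
U\to_2[24]\,U\,L_{(48,0,96)}\mid X_0\,R,\qquad R\to_1\pr{0}\mid M_3 .
\]
As before, $n$ is the number of uses of the first rule of $U$, and player~1
succeeds if that rule is used forever. The purpose of $R$ is to make the odd
demand finite.

\begin{lemma}\label{lem:stop3}
Suppose that the erasing game $(U,2,e)$ reaches a configuration $X\gamma$, where
$X$ is a program node, after $\kappa$ charges. Suppose also that $Z(x)\ge0$ has
held throughout. Then the energy is $e+E(x)-\kappa$, and $t(\gamma)=T(x)$. In
particular, $t_2(C_\varphi\gamma)$ is within $B$ of $E(x)+\varphi(x)/N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:letter}, the word $\gamma'$ formed by the first $n$ letters
has demands $(48n,\infty,96n)$. Since
$t_r(R\gamma')=t_0(\gamma')\wedge\lceil t_r(\gamma')/3\rceil$, we get
\[
t(R\gamma')=(16n,48n,32n)=T(n,n,0).
\]
Also $E(n,n,0)=24n$. Now $T(x)$ is ordered if and only if $Z(x)\ge0$. So the
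claim follows by induction from Lemma~\ref{lem:letter}(1), and its last sentence
from Lemma~\ref{lem:price3}.
\qed
\end{proof}

\begin{lemma}\label{lem:track}
Suppose that every drain so far has ended with its variable in
$[-\Lambda,\Lambda]$. Then $|x_i-ny_i|\le3\Lambda$ for $i=1,2$ after every scale
block. Consequently $|\varphi(x)-n\varphi(y)|\le6\Lambda$ at every outer check.
\end{lemma}

\begin{proof}
Consider the two drains for index $i$ in a scale block. Let $x$ be the value
before them, and let $a$ and $b$ be the values at which they leave their
variables. Then $|x_3|,|a|,|b|\le\Lambda$. The $i$th variable becomes
\[
a+\frac12\Bigl(x_3+\frac{x_i-a}{q_i}-b\Bigr),
\]
which is within $2\Lambda$ of $x_i/(2q_i)$. An error of at most $3\Lambda$ thus
becomes an error of at most $3\Lambda/4+2\Lambda\le3\Lambda$.
\qed
\end{proof}

\begin{lemma}\label{lem:yes}
If $\mathcal{M}$ never halts and executes marked instructions only finitely
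often, then $t_2(U)<\infty$.
\end{lemma}

\begin{proof}
Let $\kappa^*$ be the number of executions of marked instructions. Player~1
makes correct claims, and in an audit he brings $y_1/y_2$ to $1$ and then leaves.
In each drain he performs as many updates as possible without making the
variable negative. Then $x\ge0$ throughout, so $Z(x)\ge0$ and $E(x)\ge0$. Every
drain ends with its variable in $[0,5]$, and every outer check has
$\varphi(y)\le0$. By Lemma~\ref{lem:track}, every check has $\varphi(x)\le30$.

Take the credit $\kappa^*+30+B$. By Lemma~\ref{lem:stop3}, the energy is
nonnegative while the program runs, and player~1 can force success after any
stop. If player~2 never stops, then the play is infinite and sees only
priority~$2$.
\qed
\end{proof}

\begin{lemma}\label{lem:no}
Let $\rho$ be a finite prefix of the run of $\mathcal{M}$ that ends with a marked
instruction or with the halt instruction. There is an integer $K$ such that for
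every integer $\Lambda\ge6$, player~2 can choose $n=K\Lambda$ and force a stop
within $O(\Lambda)$ moves, with $Z(x)\ge0$ throughout, at a check where
\begin{enumerate}
\item $\varphi(x)>\Lambda$, or
\item $\varphi=0$ and all marked instructions of $\rho$ have been charged.
\end{enumerate}
If $\rho$ ends with the halt instruction, then the first case holds. The constant
in $O(\Lambda)$ depends only on $\mathcal{M}$ and $\rho$.
\end{lemma}

\begin{proof}
Player~2 plays with tolerance $\Lambda$. She accepts correct claims and audits the
first incorrect one. If $\rho$ ends with a marked instruction and the play gets
that far, then she also stops at the $\op{check}(0)$ of that last instruction.

Call an outer check \emph{failing} if $\varphi(y)>0$. The check of the halt
instruction is failing. In the audit of an incorrect claim, the ratio $y_1/y_2$
is never $1$, and it is at least halved in each iteration. If it is below $1$,
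then the first check of the audit is failing. If player~1 leaves while it is
above $1$, then the second one is. Hence only finitely many sequences of scale
blocks can occur before a failing check or the end of $\rho$, and this finite set
does not depend on $n$. Let $\theta>0$ be a lower bound on $y_1$ and $y_2$ along
all these sequences, and on $\varphi(y)$ at their failing checks. Choose
$K\ge15/\theta$, so that $n\theta\ge15\Lambda$.

By Lemma~\ref{lem:track}, a failing check has $\varphi(x)\ge9\Lambda$. So she
stops there at the latest, and one of the two cases holds.

We show that $Z(x)\ge0$ until the stop. A variable $x_i$ decreases only directly
after passing $\op{check}(-x_i)$, and then by at most $6$. So all variables are
at least $-2\Lambda$. While one of $x_1,x_2$ is being processed in a scale block,
the other keeps a value that is at least $n\theta-3\Lambda\ge12\Lambda$, by the
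proof of Lemma~\ref{lem:track}. All coefficients of $Z/4$ lie between $1$ and
$3$. Hence each component of $Z(x)/4$ is at least
$12\Lambda-2\cdot3\cdot2\Lambda=0$.

Finally, each update decreases $x_1+x_2+x_3=T_1(x)/24$ by at least $1$. This sum
starts at $2n$ and stays nonnegative, so there are at most $2n$ updates. The
number of drains is bounded independently of $\Lambda$. This gives the bound on
the number of moves.
\qed
\end{proof}

\begin{theorem}[Three Priorities]\label{thm:three}
For single-exit recursive energy parity games with priorities in $\{0,1,2\}$ and
weights in $\{-1,0,1\}$, the given credit problem and the finite credit problem
are $\Sigma^0_2$-hard. In particular, neither these problems nor their
complements are recursively enumerable.
\end{theorem}

\begin{proof}
Let $\mathcal{M}$ be a machine that never halts. If it executes marked
instructions finitely often, then $t_2(U)<\infty$ by Lemma~\ref{lem:yes}.
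Otherwise, let $\Lambda\ge6$, and apply Lemma~\ref{lem:no} to a prefix that ends
with the $\Lambda$th marked instruction. By Lemma~\ref{lem:stop3}, player~1 can
force success after the stop only if his credit satisfies
\[
e\ \ge\ \kappa+\varphi(x)/N-B\ \ge\ \Lambda/N-B .
\]
Since $\Lambda$ is arbitrary, $t_2(U)=\infty$. We conclude by
Lemma~\ref{lem:rounds}.
\qed
\end{proof}

\section{Recursive Mean-payoff Parity Games}

The reduction between mean-payoff parity and energy parity games
in~\cite{CD12} relies on the finiteness of the graph, so we argue directly. We
use the same game graph as in Section~\ref{sec:three}. When the machine halts,
player~2 can cause a loss that is proportional to the elapsed time.

\begin{lemma}\label{lem:dip}
Let $\mathcal{M}$ be a halting machine without marked instructions. There is a
constant $H$ such that for every sufficiently large multiple $\Lambda$ of $2N$,
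player~2 has a strategy from $U$ that ensures the following.
\begin{enumerate}
\item Within $H\Lambda$ moves, either the sum of the weights falls below
$-\Lambda/(2N)$, or $U$ is erased and the least priority seen is $1$.
\item If $U$ is never erased, then the mean payoff is negative.
\end{enumerate}
\end{lemma}

\begin{proof}
We measure the energy with the credit $e=\Lambda/(2N)$, and we assume $e>B$.
Player~2 follows Lemma~\ref{lem:no} for the whole run. After $O(\Lambda)$ moves
she stops at a check with $\varphi(x)>\Lambda$, where the energy is $e+E(x)$. At
$C_\varphi$ she pushes $j=\lfloor z_3/b\rfloor=O(\Lambda)$ letters, in the notation
of the proof of Lemma~\ref{lem:price3}. By that proof, the resulting word
$P\gamma_j$ has demand at least $E(x)+\Lambda/N-B>e+E(x)$. From there she follows
a spoiling strategy, and she plays arbitrarily once the energy has been negative.

In the rest of the play there are only two loops: one at $P$, and possibly one at
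the symbol $M_3$ produced by $R$. Both belong to player~1. Each iteration takes a
bounded number of moves and has negative weight. This proves~(2).

For~(1), consider the play as long as the energy is nonnegative. The energy at
$P$ is $O(\Lambda)$, so this loop has $O(\Lambda)$ iterations. Erasing the symbols
above $R$ takes $O(\Lambda)$ moves, and hence leaves energy $O(\Lambda)$. So the
loop at $M_3$ has $O(\Lambda)$ iterations too, and the remaining symbols are
erased in $O(\Lambda)$ moves. If the energy has not become negative by then, the
record is odd, because her strategy is spoiling.
\qed
\end{proof}

\begin{theorem}[Mean-payoff Parity]\label{thm:mp}
Deciding whether player~1 wins a single-exit recursive mean-payoff parity game is
$\Pi^0_1$-hard, and hence undecidable, for priorities in $\{0,1,2\}$ and weights
in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
Let $\mathcal{M}$ be a machine without marked instructions, and consider the game
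from the symbol $I$ of Lemma~\ref{lem:rounds}. If $\mathcal{M}$ does not halt,
then player~1 wins the energy parity game with credit~$0$, by
Lemmas~\ref{lem:rounds} and~\ref{lem:yes}. The same strategy ensures a
nonnegative mean payoff.

Suppose that $\mathcal{M}$ halts. When the erasure of $U$ begins in a round, after
$\ell$ moves of the play, player~2 follows Lemma~\ref{lem:dip} with some
$\Lambda\ge4N\ell$. The sum of the first $\ell$ weights is at most
$\Lambda/(4N)$. So in the first alternative of Lemma~\ref{lem:dip}(1), some
prefix of the play that ends in this round has length at most $(H+1)\Lambda$ and
weight below $-\Lambda/(4N)$. Its average weight is below $-1/(4N(H+1))$.

If this happens in infinitely many rounds, then the mean payoff is negative. If
there are infinitely many rounds and it happens only finitely often, then almost
all rounds have least priority $1$, and the parity objective fails. Otherwise
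the play stays forever at $I$, which violates parity, or it stays forever at
$M_2$ or within one erasure of $U$, which gives a negative mean payoff. In all
cases player~2 wins.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAH14}
P.~A. Abdulla, M.~F. Atig, P.~Hofman, R.~Mayr, K.~Narayan Kumar, and P.~Totzke.
Infinite-state energy games. In \emph{Proc. of CSL-LICS}, 2014.
arXiv:1405.0628.

\bibitem{AH94}
R.~Alur and T.~A. Henzinger. A really temporal logic.
\emph{J. ACM}, 41(1), 1994.

\bibitem{BBM06}
P.~Bouyer, T.~Brihaye, and N.~Markey. Improved undecidability results on
weighted timed automata. \emph{Inf. Process. Lett.}, 98(5), 2006.

\bibitem{CD12}
K.~Chatterjee and L.~Doyen. Energy parity games.
\emph{Theor. Comput. Sci.}, 458, 2012. arXiv:1001.5183.

\bibitem{CV12}
K.~Chatterjee and Y.~Velner. Mean-payoff pushdown games.
In \emph{Proc. of LICS}, 2012. arXiv:1201.2829.

\bibitem{Com26}
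C.~Comin. Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{EY15}
K.~Etessami and M.~Yannakakis. Recursive Markov decision processes and recursive
stochastic games. \emph{J. ACM}, 62(2), 2015.

\bibitem{LST15}
J.~Leroux, G.~Sutre, and P.~Totzke. On the coverability problem for pushdown
vector addition systems in one dimension. In \emph{Proc. of ICALP}, 2015.

\bibitem{Min67}
M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{OAI26}
OpenAI. Mean-payoff parity games in quasipolynomial time.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Rog67}
H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\bibitem{SZ26}
I.~Sa\u{g}lam and G.~Zetzsche. Infinite-state games with energy objectives beyond
counters. arXiv:2605.05935, 2026.

\bibitem{Vel15}
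Y.~Velner. Robust multidimensional mean-payoff games are undecidable.
In \emph{Proc. of FoSSaCS}, 2015.

\bibitem{Wal01}
I.~Walukiewicz. Pushdown processes: Games and model-checking.
\emph{Inf. Comput.}, 164(2), 2001.

\bibitem{Zie98}
W.~Zielonka. Infinite games on finitely coloured graphs with applications to
automata on infinite trees. \emph{Theor. Comput. Sci.}, 200, 1998.

\end{thebibliography}

\end{document}
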